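\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Rs}{R_{\rm sum}}
\newcommand{\fw}{\rightarrow}
\newcommand{\bw}{\leftarrow}
\newcommand{\own}{\mathrm{own}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On Two-Way Multistage Source Coding with Growing Observations: The Worst-Case Loss of the Single-Letter Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multistage coding of a finite-alphabet memoryless source between two terminals that can both send messages, and whose observations grow from stage to stage. Layered Wyner-Ziv coding gives a single-letter achievable region. It is known to be optimal for one-way successive refinement with degraded side information, and for two-way coding with fixed observations. We show that it is not optimal in general when interaction and growing observations are combined, and we determine its worst-case loss. Every achievable vector of cumulative rates lies in the single-letter region after multiplication by $2$. If only one terminal's observation grows, multiplication by $e/(e-1)$ suffices. Both constants are best possible when the number of stages is unrestricted and the distortion may depend jointly on the outputs of the two terminals. In the same class of problems we find the worst case for every split of the rate: with forward rate $r$ and backward rate $s$, the single-letter sum-rate is at most $(\sqrt r+\sqrt s)^2$, and this bound cannot be improved. Two explicit examples are given: (1) a two-stage binary source whose sum-rate is $1$ while the single-letter value is $3/2$, and (2) three-stage Wyner-Ziv refinement problems, with reconstruction at the decoder only, in which a code with one feedback message beats every single-letter scheme by a factor approaching $4/3$.
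\end{abstract}

\section{Introduction}

Wyner and Ziv \cite{WZ} found the least rate at which a source can be described to a decoder that holds side information. Their method, quantization followed by binning, remains optimal when it is applied in layers to a decoder whose side information improves. Heegard and Berger \cite{HB} proved this for the total rate, and Steinberg and Merhav \cite{SM} for successive refinement in two stages. Tian and Diggavi \cite{TD} settled any number of stages by writing the region in terms of cumulative rates.

The same method is optimal in a second direction. Kaspi \cite{Kaspi} let two terminals with fixed observations exchange messages, and showed that each message can be a Wyner-Ziv code conditioned on the earlier ones. This was extended to successive refinement by Maor and Merhav \cite{MM}, and to function computation by Orlitsky and Roche \cite{OR} and by Ma and Ishwar \cite{MI1}. In communication complexity, the corresponding result is the theorem of Braverman and Rao \cite{BR} that information equals amortized communication.

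These results suggest a general principle, namely that layered Wyner-Ziv coding is optimal between two terminals however the observations arrive. The simplest case that they do not cover is the system of \cite{TD} with a return link, in which a receiver collects side information over time and can talk back to the source. The link cannot be ignored, since feedback can lower the sum-rate of a Wyner-Ziv problem by an arbitrarily large factor \cite{MI2}. Interaction with inputs that arrive over time is also the basis of the online communication model of Alman, Wang and Yu \cite{AWY}, who studied single instances. If the theorem for fixed observations is applied to each of $N$ stages separately, it shows only that the single-letter sum-rate is within a factor $N$ of the truth.

In this work we show that the principle is false, and we determine by how much it can fail. First, we prove a converse that loses only a constant. The single-letter region is always within a factor $2$ of the rate-distortion region. It is within a factor $e/(e-1)\approx1.582$ when the encoder has its whole source from the start, as in \cite{TD}. The bounds hold simultaneously for the cumulative rates in both directions at all stages, and they do not depend on the alphabets, the number of stages or the number of messages. The same argument gives the exact converse in the two known cases above.

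Second, we prove that both constants are best possible, and we find the worst case for every ratio of backward to forward rate. The extremal sources use many stages, and a distortion measure that depends jointly on the outputs of the two terminals. When only the decoder reconstructs and only its observation grows, we show that the worst-case factor lies between $4/3$ and $e/(e-1)$.

The reason for the failure is as follows. Whatever a transcript reveals about an observation that the receiver is about to obtain anyway is wasted rate. An efficient code should therefore keep such observations private, even though the problem has no secrecy requirement. With interaction, it can do so by using the correlation in \emph{other} source letters for secure computation. The masked messages become useful a second time when the hidden observation arrives. A single-letter scheme has no access to other letters.

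Several tools are borrowed. Embedding one instance into a block, with the remaining letters sampled partly in public and partly in private, is standard in information complexity; a random choice of sides appears in \cite{BJKS}, and an ordered choice in \cite{BBCR,BR}. With growing observations the public part must be announced gradually, and the point of our converse is to bound the cost of these announcements. The masking in our two explicit examples is Beaver's method for secure multiplication \cite{Beaver}. The functions in the extremal sources are obtained by the union bound familiar from Ramsey graphs.

Section \ref{sec:model} defines the problem. Section \ref{sec:bounds} gives the inner and outer bounds, and Section \ref{sec:tight} shows that the outer bounds are tight in the worst case. The explicit examples are in Sections \ref{sec:binary} and \ref{sec:wz}, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

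\section{Notation and Problem Statement}\label{sec:model}

All alphabets are finite, $\log$ has base 2, and $[n]=\{1,\dots,n\}$. There are two terminals, A and B, and $N$ stages. In stage $t$, terminal A observes $X_t$ and terminal B observes $Y_t$. The terminals remember what they have seen, so $X_t$ is a function of $X_{t+1}$ and $Y_t$ is a function of $Y_{t+1}$. The whole letter is $Z=(X_N,Y_N)$, and its distribution is arbitrary. We say that the source has a \emph{static encoder} if $X_1=\dots=X_N=X$.

The letters $Z(1),Z(2),\dots$ are independent copies of $Z$. For $S\subseteq[n]$ we write $Z(S)=(Z(k))_{k\in S}$ and $\vec Z=Z([n])$, and similarly for $X_t$ and $Y_t$. At the end of stage $t$ the terminals produce outputs $\hat Z_{A,t}$ and $\hat Z_{B,t}$ for each letter. These are judged by a distortion measure $d_t(z,\hat z_A,\hat z_B)\in[0,\infty)$.

\begin{definition}
A code of length $n$ consists of a finite sequence of fixed-length binary messages in each stage, together with output functions. A message of stage $t$ is either \emph{forward}, in which case it is a function of $\vec X_t$ and the earlier messages, or \emph{backward}, in which case it is a function of $\vec Y_t$ and the earlier messages. Let $M_t$ denote all messages of stages $1,\dots,t$. The stage-$t$ outputs of A and B are functions of $(\vec X_t,M_t)$ and $(\vec Y_t,M_t)$, respectively. The stage-$t$ distortion is
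\[
\frac1n\sum_{k=1}^n\Expt\, d_t\big(Z(k),\hat Z_{A,t}(k),\hat Z_{B,t}(k)\big).
\]
\end{definition}

\begin{definition}
Let $\vec r=(r_1,\dots,r_N)$, $\vec s=(s_1,\dots,s_N)$ and $\vec D=(D_1,\dots,D_N)$. The pair $(\vec r,\vec s)$ is $\vec D$-achievable if, for every $\epsilon>0$ and all large $n$, some code of length $n$ has the following properties for every $m\in[N]$. Its stage-$m$ distortion is at most $D_m+\epsilon$, and $M_m$ contains at most $n(r_m+\epsilon)$ forward bits and at most $n(s_m+\epsilon)$ backward bits.
\end{definition}

Let $\mathcal R(\vec D)$ be the set of achievable pairs, which we assume to be nonempty. Let $\Rs(\vec D)$ be the infimum of $r_N+s_N$ over this set. The rates are cumulative, as in \cite{TD}.

The problem of \cite{SM,TD} has a static encoder, no backward messages, and a distortion that depends only on $X$ and the output of B. There the side information is degraded rather than nested. Without backward messages this makes no difference, since $Y_t$ can be replaced by $(Y_1,\dots,Y_t)$.

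\section{Inner and Outer Bounds on the Rate-distortion Region}\label{sec:bounds}

A \emph{single-letter scheme} is a finite sequence of finite-valued random variables $W_1,W_2,\dots$, jointly distributed with $Z$. Each $W_i$ has a direction and a stage $t(i)$, and $t(i)$ is nondecreasing in $i$. Write $W^{i}=(W_1,\dots,W_i)$, and let $\Pi_t$ collect the variables with $t(i)\le t$. The following conditions are required.
\begin{enumerate}
\item If $W_i$ is forward, then $W_i\leftrightarrow(X_{t(i)},W^{i-1})\leftrightarrow Z$ is a Markov chain. If it is backward, then $W_i\leftrightarrow(Y_{t(i)},W^{i-1})\leftrightarrow Z$ is a Markov chain.
\item The outputs $\hat Z_{A,t}$ and $\hat Z_{B,t}$ are functions of $(X_t,\Pi_t)$ and $(Y_t,\Pi_t)$, respectively.
\end{enumerate}
The distortions of the scheme are $\Expt\,d_t(Z,\hat Z_{A,t},\hat Z_{B,t})$, and its cumulative costs are
\begin{align*}
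I_m^{\fw}&=\sum_{i\ {\rm forward},\ t(i)\le m}I(X_{t(i)};W_i\,|\,W^{i-1},Y_{t(i)}),\\
I_m^{\bw}&=\sum_{i\ {\rm backward},\ t(i)\le m}I(Y_{t(i)};W_i\,|\,W^{i-1},X_{t(i)}).
\end{align*}
Define $\mathcal R^*(\vec D)$ as the set of $(\vec r,\vec s)$ such that, for every $\epsilon>0$, some scheme has stage-$m$ distortion at most $D_m+\epsilon$, $I_m^\fw\le r_m+\epsilon$ and $I_m^\bw\le s_m+\epsilon$ for all $m$. This set is closed. Let $\Rs^*(\vec D)$ be the infimum of $r_N+s_N$ over it. No limit is placed on the number of variables or on their alphabet sizes.

\begin{theorem}\label{thm:inner}
For every source, $\mathcal R^*(\vec D)\subseteq\mathcal R(\vec D)$.
\end{theorem}

This is the usual layered achievability argument, and it is recalled in Appendix \ref{app:inner}. The first main result is a converse in terms of the same region. It is proved in Appendix \ref{app:outer}.

\begin{theorem}\label{thm:outer}
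Let $(\vec r,\vec s)\in\mathcal R(\vec D)$.
\begin{enumerate}
\item[(a)] For every $0<p<1$,
\[
\Big(\frac{\vec r}{1-p},\ \frac{\vec s}{p}\Big)\in\mathcal R^*(\vec D).
\]
In particular, $2(\vec r,\vec s)\in\mathcal R^*(\vec D)$.
\item[(b)] If the encoder is static, then for every $0<\theta<1$,
\[
\Big(\frac{\vec r}{\theta}\ln\frac1{1-\theta},\ \frac{\vec s}{\theta}\Big)\in\mathcal R^*(\vec D).
\]
In particular, $\theta=1-1/e$ gives $\frac e{e-1}(\vec r,\vec s)\in\mathcal R^*(\vec D)$.
\end{enumerate}
\end{theorem}

For $r,s>0$ define
\[
\Phi(r,s)=(\sqrt r+\sqrt s)^2,\qquad \Psi(r,s)=rc,
\]
where $c>1$ is the solution of $c-1-\ln c=s/r$. The choices $p=\sqrt s/(\sqrt r+\sqrt s)$ and $\theta=1-1/c$ in Theorem \ref{thm:outer} give the following.

\begin{corollary}\label{cor:sum}
If $(\vec r,\vec s)\in\mathcal R(\vec D)$ and $r_N,s_N>0$, then $\Rs^*(\vec D)\le\Phi(r_N,s_N)$. With a static encoder, also $\Rs^*(\vec D)\le\Psi(r_N,s_N)$.
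\end{corollary}

\paragraph*{Remark 1} The known converses come from the same argument. Letting $p\to0$ in (a) shows that $\mathcal R(\vec D)$ and $\mathcal R^*(\vec D)$ agree on $\vec s=\vec 0$. For codes with no backward messages, Lemma \ref{lem:embed} below with $S=\emptyset$ yields a scheme with no backward variables. Merging the variables within each stage gives the constraints
\[
r_m\ge\sum_{t=1}^m I(X_t;W_t\,|\,W^{t-1},Y_t),\qquad m\in[N].
\]
For a static encoder these are the constraints of \cite{TD}. If neither observation grows, then (\ref{eq:order}) below holds in both directions, so $\mathcal R(\vec D)=\mathcal R^*(\vec D)$, as in \cite{Kaspi,MM,MI1,BR}.

\medskip
The following form of the cost is used throughout. The telescoping is the one that underlies the one-way converses in \cite{HB,TD}.

\begin{lemma}\label{lem:cost}
For every single-letter scheme,
\begin{equation}\label{eq:cost}
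I_m^\fw=\sum_{t=1}^{m-1}I(\Pi_t;Y_{t+1}|Y_t)+I(\Pi_m;Z|Y_m).
\end{equation}
The same identity holds for $I_m^\bw$ with $X$ in place of $Y$.
\end{lemma}

\noindent{\em Proof.} Let $t(i)=t$. By condition 1, $I(W_i;Z|W^{i-1},Y_t)$ equals the cost of $W_i$ if $W_i$ is forward, and is zero if it is backward. The forward cost of stage $t$ is therefore $I(\Pi_t;Z|Y_t)-I(\Pi_{t-1};Z|Y_t)$, where $\Pi_0$ is empty. Sum over $t\le m$, and use $I(\Pi_t;Z|Y_t)-I(\Pi_t;Z|Y_{t+1})=I(\Pi_t;Y_{t+1}|Y_t)$. \hfill$\square$

\medskip
The last term of (\ref{eq:cost}) is what the transcript still tells B at stage $m$. The other terms are the waste, that is, the leakage about observations which B obtains for free one stage later.

\section{Tightness of the Outer Bounds}\label{sec:tight}

The second main result is that the loss in Corollary \ref{cor:sum} really occurs, for every ratio $s/r$.

\begin{theorem}\label{thm:tight}
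Let $r,s,\delta>0$.
\begin{enumerate}
\item[(a)] There exist a number of stages $N$, a source, $\{0,1\}$-valued distortion measures that depend on the outputs of both terminals, and a scale $\lambda>0$, such that the rates $r_m=\lambda r$, $s_m=\lambda s$ $(m\in[N])$ are $\vec 0$-achievable and
\[
\Rs^*(\vec 0)\ge\lambda\big(\Phi(r,s)-\delta\big).
\]
\item[(b)] The same holds with a static encoder and with $\Psi$ in place of $\Phi$.
\end{enumerate}
Consequently, over all $N$ and all problems of Section \ref{sec:model} with $\Rs(\vec D)>0$,
\begin{equation}\label{eq:sup}
\sup\frac{\Rs^*(\vec D)}{\Rs(\vec D)}=2,\qquad
\sup_{\rm static\ encoder}\frac{\Rs^*(\vec D)}{\Rs(\vec D)}=\frac e{e-1}.
\end{equation}
\end{theorem}

We first show how to turn a system of parity checks across letters into a source. Two choices of the checks then prove the theorem.

\subsection{Sources built from parity checks}

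A \emph{design} consists of a number of types $J\ge2$, a number of stages $N$, and a finite set $\mathcal Q$ of \emph{slots}, partitioned into \emph{blocks}. Each block is either forward or backward, and its slots are named accordingly. Each block has a number $h\ge1$ of \emph{checks}. Each slot $q$ has an owner $\own(q)\in[J]$ and a time $\tau(q)\in[N]$. The slot is \emph{live} at stage $t$ if $\tau(q)\ge t$. Let $h^\fw$ and $h^\bw$ be the total numbers of checks in the forward and in the backward blocks.

Let $\mathbb F$ be the field with $2^L$ elements, where $2^L>\max(|\mathcal Q|,J)$. Give the slots distinct nonzero labels $\gamma_q\in\mathbb F$. If the slots of a block with $h$ checks hold values $x_q\in\mathbb F$, the stage-$t$ \emph{syndrome} of the block is
\[
\Big(\sum_{q\ {\rm in\ the\ block},\ \tau(q)\ge t}\gamma_q^{\,i}\,x_q\Big)_{i=0,\dots,h-1}.
\]
By the Vandermonde determinant, any $h$ or fewer live values are determined by the syndrome and the other live values.

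Given vectors $a_1,\dots,a_J\in\mathbb F^{\mathcal Q}$, place the value $a_{\own(q)}(q)$ in each forward slot $q$. Let $U_t(a_1,\dots,a_J)$ be the list of the stage-$t$ syndromes of all forward blocks. Define $V_t(b_1,\dots,b_J)$ in the same way from the backward blocks. Identify $\mathbb F^{\mathcal Q}$ with $\{0,1\}^K$, where $K=L|\mathcal Q|$. Let $F_1,\dots,F_J:\{0,1\}^K\times\{0,1\}^K\to\{0,1\}$ be functions, to be chosen later.

\paragraph*{The source} Let $\kappa\in[J]$, $a,b\in\mathbb F^{\mathcal Q}$ and $\alpha\in\{0,1\}$ be independent and uniform, and put $\beta=\alpha\oplus F_\kappa(a,b)$. We call $\kappa$ the type of the letter. The observations are
\begin{align*}
X_t&=\big(\kappa,a,\alpha,\ (b(q): q\text{ backward},\ \own(q)=\kappa,\ \tau(q)<t)\big),\\
Y_t&=\big(\kappa,b,\beta,\ (a(q): q\text{ forward},\ \own(q)=\kappa,\ \tau(q)<t)\big).
\end{align*}
Thus a slot's value is released to the other terminal when the slot ceases to be live. If all backward slots have time $N$, the encoder is static.

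\paragraph*{The distortion} In stage $t$, terminal A outputs pairs $(a_j,\alpha_j)\in\mathbb F^{\mathcal Q}\times\{0,1\}$ for all $j\ne\kappa$, and a list $V$. Terminal B outputs pairs $(b_j,\beta_j)$ for all $j\ne\kappa$, and a list $U$. Put $a_\kappa=a$ and $b_\kappa=b$. The distortion is $0$ if
\begin{equation}\label{eq:task}
\alpha_j\oplus\beta_j=F_j(a_j,b_j)\ \ (j\ne\kappa),\qquad U=U_t(a_1,\dots,a_J),\qquad V=V_t(b_1,\dots,b_J),
\end{equation}
and it is $1$ otherwise.

\medskip
A block code can take the pairs in (\ref{eq:task}) from other letters. A single-letter scheme has to manufacture them. For suitable $F_j$ it can do so only by essentially disclosing $a_j$ or $b_j$, for each $j$, and the syndromes then disclose parts of the true letter.

To count these parts, let $k\in[J]$ and $S\subseteq[J]\setminus\{k\}$. Consider a slot in a block with $h$ checks. We call it \emph{$(k,t,S)$-exposed} if it is owned by $k$, it is live at stage $t$, and at most $h$ of the slots of its block that are live at stage $t$ have an owner outside $S$. Given $k$ and sets $S_1,\dots,S_N\subseteq[J]\setminus\{k\}$, put $T_t=[J]\setminus(S_t\cup\{k\})$. Count the forward slots that are $(k,t,S_t)$-exposed for some $t$, together with the backward slots that are $(k,t,T_t)$-exposed for some $t$. The \emph{exposure} $E$ of the design is the minimum of this count over $k,S_1,\dots,S_N$.

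\begin{lemma}\label{lem:design}
For every design and every $L$ as above, there are functions $F_1,\dots,F_J$ such that
\begin{enumerate}
\item[(i)] the rates $r_m=Lh^\fw/J$, $s_m=Lh^\bw/J$ $(m\in[N])$ are $\vec 0$-achievable;
\item[(ii)] $\Rs^*(\vec 0)\ge LE-2N^2J\log(160K)$.
\end{enumerate}
\end{lemma}

Part (i) holds for any choice of the functions. Both terminals see the types, so they can form as many disjoint groups as possible with one letter of each type. There are at most $n/J$ groups, and the expected fraction of leftover letters tends to zero. Write $(a_j,\alpha_j,b_j,\beta_j)$ for the letter of type $j$ in a group. In stage 1, terminal A sends $U_1(a_1,\dots,a_J)$ and terminal B sends $V_1(b_1,\dots,b_J)$. Nothing else is sent. In stage $t$, B obtains $U_t$ and A obtains $V_t$ by subtracting the contributions of the released values. For each letter they output these syndromes and their own parts of the other letters of the group, which satisfies (\ref{eq:task}).

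Part (ii) is proved in Appendix \ref{app:design}. For a fixed design its error term is $O(\log L)$.

\subsection{Two extremal designs}

Let $\varphi_g(p)=1+p+\dots+p^{g-1}$. Two kinds of blocks are used.

A \emph{chain family} of length $g$ and offset $t_0\ge0$ has one block for each $(j_1,\dots,j_g)\in[J]^g$. This block has one check and $g$ slots, and its $i$-th slot has owner $j_i$ and time $t_0+i$. The family has $J^g$ checks. At stage $t=t_0+i$, the $i$-th slot is $(k,t,S)$-exposed whenever $j_i=k$ and $j_{i+1},\dots,j_g\in S$. The number of such slots in the family is
\begin{equation}\label{eq:chain}
J^{i-1}|S|^{g-i}=J^{g-1}(|S|/J)^{g-i},
\end{equation}
with the convention $0^0=1$.

A \emph{threshold block} of order $h\in[J]$ has $h$ checks and $J$ slots, one for each owner, all with time $N$. If $T=[J]\setminus(S\cup\{k\})$, the slot of $k$ is $(k,t,T)$-exposed exactly when $|S|<h$.

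\medskip
\noindent{\em Proof of Theorem \ref{thm:tight}}

(a) The function $\Phi$ is continuous and homogeneous. By decreasing $r$ and $s$ slightly and rescaling, we may assume that they are positive integers. Choose $G\ge g$ and let $N=G+g-1$. For each offset $t_0=0,\dots,G-1$, take $r$ forward copies and $s$ backward copies of the chain family of length $g$. By Lemma \ref{lem:design}(i), the rates $(\lambda r,\lambda s)$ are achievable with $\lambda=LGJ^{g-1}$.

For a stage $t$ with $g\le t\le G$, every position $i\in[g]$ occurs as $t-t_0$ for some offset. Put $p=|S_t|/J$, so that $|T_t|/J=1-1/J-p$. By (\ref{eq:chain}), at least
\[
J^{g-1}\big[r\varphi_g(p)+s\varphi_g(1-1/J-p)\big]
\]
slots with time exactly $t$ are exposed. Different stages contribute different slots. Lemma \ref{lem:design}(ii) gives
\[
\liminf_{L\to\infty}\frac{\Rs^*(\vec 0)}\lambda\ge\frac{G-g+1}G\ \min_{0\le p\le1-1/J}\big[r\varphi_g(p)+s\varphi_g(1-1/J-p)\big].
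\]
As $G,J\to\infty$, the right side tends to the minimum of $r\varphi_g(p)+s\varphi_g(1-p)$ over $[0,1]$. As $g\to\infty$, these continuous functions increase pointwise to $r/(1-p)+s/p$. By compactness their minima increase to the minimum of the limit, which is $\Phi(r,s)$.

(b) Choose a rational $c>1$ with $\Psi(r,s)-\delta<rc<\Psi(r,s)$. Then $c-1-\ln c<s/r$. Put
\[
\psi(i)=\big(c-\varphi_N(i/J)\big)^+\quad(0\le i<J),\qquad\psi(J)=0.
\]
These numbers are rational and nonincreasing in $i$. Choose a positive multiple $\Lambda$ of $J^{N-1}$ for which all $\Lambda\psi(i)$ are integers. The forward blocks are $\Lambda/J^{N-1}$ copies of the chain family of length $N$ and offset $0$. The backward blocks are $\Lambda(\psi(h-1)-\psi(h))$ threshold blocks of order $h$, for each $h\in[J]$. The encoder is then static. Summation by parts gives
\[
\frac{h^\fw}J=\Lambda,\qquad\frac{h^\bw}J=\frac\Lambda J\sum_{i=0}^{J-1}\psi(i).
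\]
As $J\to\infty$ and then $N\to\infty$,
\begin{equation}\label{eq:integral}
\frac1J\sum_{i=0}^{J-1}\psi(i)\ \longrightarrow\ \int_0^1\big(c-\varphi_N(p)\big)^+dp\ \longrightarrow\ \int_0^1\Big(c-\frac1{1-p}\Big)^+dp=c-1-\ln c.
\end{equation}
Fix $N$ and $J$ for which the left side is at most $s/r$. Then the rates $(\lambda r,\lambda s)$ are achievable with $\lambda=L\Lambda/r$.

Given $S_1,\dots,S_N$, let $i=\min_t|S_t|$. By (\ref{eq:chain}), at least $\Lambda\varphi_N(i/J)$ forward slots are exposed. At a stage attaining the minimum, the slot of $k$ is exposed in every threshold block of order greater than $i$, and there are $\Lambda\psi(i)$ such blocks. Hence $E\ge\Lambda c$. Lemma \ref{lem:design}(ii) gives $\Rs^*(\vec 0)\ge\lambda rc-O(\log L)$, which proves (b) for large $L$.

For (\ref{eq:sup}), the upper bounds are Theorem \ref{thm:outer}. For the lower bounds, use $\Phi(1,1)=4$ and $\Psi(1,e-2)=e$. These sources have $\Rs(\vec 0)>0$, again by Theorem \ref{thm:outer}. \hfill$\square$

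\paragraph*{Remark 2} A loss occurs with a static encoder already for $N=2$. In that case the middle integral in (\ref{eq:integral}) equals $(c-1)^2/2$ for $1<c\le2$. The lower bound on the ratio then approaches $c/(1+(c-1)^2/2)$, which is $(1+\sqrt3)/2\approx1.366$ at $c=\sqrt3$.

\medskip
Applying the single-letter region to blocks of a fixed length does not improve the worst case. Let $R^*_{{\rm sum},\ell}$ be $1/\ell$ times the single-letter sum-rate of the source whose letter is a block of $\ell$ original letters, with the distortion averaged over the block.

\begin{corollary}
For every fixed $\ell$, (\ref{eq:sup}) also holds with $R^*_{{\rm sum},\ell}$ in place of $\Rs^*$.
\end{corollary}

\noindent{\em Proof.} Running independent copies of a scheme shows that $R^*_{{\rm sum},\ell}\le\Rs^*$. For the other direction, take a source from Theorem \ref{thm:tight}. With probability $1-\eta$, replace its letter by a blank, which both terminals recognize and which has zero distortion. The new source has sum-rate at most $\eta\lambda(r+s)$. A block of length $\ell$ has exactly one non-blank letter with probability $\ell\eta(1-\eta)^{\ell-1}$. Conditioned on any such pattern of blanks, a scheme for the block is a scheme for the original source, and its distortions vanish with those of the block. So the $\ell$-letter value of the new source is at least $\eta(1-\eta)^{\ell-1}$ times the single-letter value of the original one. Let $\eta\to0$. \hfill$\square$

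\section{A Two-stage Binary Source}\label{sec:binary}

The mechanism can be seen in a small example. A letter has one of two equally likely types, known to both terminals. Let $a,b,\alpha$ be independent fair bits.
\begin{itemize}
\item Type 1. In stage 1, A sees $a$ and B sees $b$, and they must output bits whose sum modulo 2 is $ab$. In stage 2 both see $(a,b)$, and nothing is required.
\item Type 2. In both stages A sees $(a,\alpha)$ and B sees $(b,\beta)$, where $\beta=\alpha\oplus ab$. Nothing is required in stage 1. In stage 2, A must output $b$ and B must output $a$.
\end{itemize}
The distortion of a stage is the indicator that its requirement is violated.

\begin{theorem}\label{thm:binary}
For this source, $\Rs(\vec 0)=1$ and $\Rs^*(\vec 0)=3/2$.
\end{theorem}

The code pairs a letter $(a,b)$ of type 1 with a letter $(a',\alpha,b',\beta)$ of type 2. The terminals exchange $U=a\oplus a'$ and $V=b\oplus b'$. Then
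\[
ab=(UV\oplus a'V\oplus\alpha)\oplus(Ub'\oplus\beta),
\]
where A knows the first bracket and B knows the second. This is Beaver's multiplication step \cite{Beaver}. When $a$ and $b$ are released in stage 2, the same two bits deliver $a'$ and $b'$. The code thus spends two bits on two letters.

A single-letter scheme can send $a$ for type 1 and exchange $a$ and $b$ for type 2, at an average cost of $3/2$. The matching lower bounds are in Appendix \ref{app:examples}.

\section{Wyner-Ziv Refinement with One Feedback Message}\label{sec:wz}

We return to the system of \cite{SM,TD}, with a distortion measure that may change with the stage, and add only a feedback link.

\begin{theorem}\label{thm:wz}
For every $L\ge1$ there is a three-stage source with a static encoder, and distortion measures that depend only on $X$ and the output of the decoder B, such that
\[
\Rs(\vec 0)\le\tfrac32L+1,\qquad\Rs^*(\vec 0)\ge2L-2.
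\]
The first bound is achieved by one backward message followed by one forward message.
\end{theorem}

We first describe a version in which the distortion also depends on the side information. Let $\kappa\in\{1,2\}$ and $u,a,b\in\{0,1\}^L$ be independent and uniform, and let $X=(\kappa,u,a)$. The decoder sees $(\kappa,b)$ from the start. The table lists what else it receives and what it must output, where $\ip\cdot\cdot$ is the inner product modulo 2. The distortion is the indicator of a wrong output.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
&\multicolumn{2}{c|}{$\kappa=1$}&\multicolumn{2}{c|}{$\kappa=2$}\\\cline{2-5}
stage&receives&outputs&receives&outputs\\\hline
1&&$\ip ub$&$\ip ab$&\\\hline
2&$u,\ \ip ab$&&&$a,\ \ip ub$\\\hline
3&&$a$&$u$&\\\hline
\end{tabular}
\end{center}

Pair a letter $(u_1,a_1,b_1)$ of type 1 with a letter $(u_2,a_2,b_2)$ of type 2. The decoder feeds back $V=b_1\oplus b_2$, and the encoder replies with
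\[
u_1\oplus a_2,\qquad u_2\oplus a_1,\qquad\ip{a_1}V,\qquad\ip{a_2}V.
\]
In stage 1 the decoder computes
\[
\ip{u_1}{b_1}=\ip{u_1\oplus a_2}{b_1}\oplus\ip{a_2}{b_2}\oplus\ip{a_2}V.
\]
In stage 2 it obtains $a_2$ from $u_1$, and it computes $\ip{u_2}{b_2}$ by the same formula with the indices exchanged. In stage 3 it obtains $a_1$ from $u_2$. The pair costs $3L+2$ bits.

In a single-letter scheme, delivering $a$ costs at least $L-1$ bits, and the inner product costs another $L$ bits, however they are divided between the two directions. This is proved in Appendix \ref{app:examples}, where the dependence of the distortion on $b$ is also removed.

\section{Conclusion}\label{sec:conc}

When the terminals interact and their observations grow, layered Wyner-Ziv coding can be strictly suboptimal, because one letter can be used to hide another. Over all numbers of stages and all joint distortion measures, the worst-case loss in sum-rate is exactly a factor of $2$, and exactly $e/(e-1)$ when the encoder is static.

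We have not characterized $\mathcal R(\vec D)$ for every individual source, and we have not determined the best constants for a fixed $N\ge2$. For a static encoder and reconstruction at the decoder only, Theorems \ref{thm:outer} and \ref{thm:wz} place the worst-case factor between $4/3$ and $e/(e-1)$, and its value remains open.

\appendix

\section{Proof of Theorem \ref{thm:inner}}\label{app:inner}

We use channel simulation with side information, which is the classical case of \cite[Theorem 3.1]{LD}. Let $W\leftrightarrow P\leftrightarrow Q$ be a Markov chain on finite alphabets, and let the sender and the receiver hold $n$ independent copies $\vec P$ and $\vec Q$. Fix $\delta>0$. For large $n$, using common randomness and a message of at most $n(I(P;W|Q)+\delta)$ bits, each of them can produce a sequence such that the joint law of $\vec P$, $\vec Q$ and the two sequences is within $\delta$ in total variation of $n$ independent copies of $(P,Q,W,W)$.

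Given a scheme, apply this to $W_1,W_2,\dots$ in turn. For a forward $W_i$ of stage $t$, take $P=(X_t,W^{i-1})$ and $Q=(Y_t,W^{i-1})$, and exchange the two for a backward one. The rate is the cost of $W_i$ plus $\delta$. Both the simulated and the ideal sequences depend on $\vec Z$ only through $(\vec P,\vec Q)$, so the approximation also holds jointly with $\vec Z$. The errors of the finitely many steps add.

By the law of large numbers, with probability arbitrarily close to one, all $N$ empirical distortions are at most those of the scheme plus $\epsilon$. Fix a value of all the randomness for which this probability is at least its average. Since the distortion measures are bounded, this gives the required code. \hfill$\square$

\section{Proof of Theorem \ref{thm:outer}}\label{app:outer}

We begin with two observations on randomization.

First, a protocol on one letter in which the terminals use independent private random variables $R_A$ and $R_B$ yields a single-letter scheme. Indeed, in stage $t$ the event $\{W^i=w^i\}$ is the intersection of an event in $(X_t,R_A)$ and an event in $(Y_t,R_B)$. Given $(Z,W^i)$, the variables $R_A$ and $R_B$ are therefore independent, with laws that depend only on $(X_t,W^i)$ and $(Y_t,W^i)$, respectively. This gives condition 1. It also shows that the stage-$t$ outputs can be redrawn from $(X_t,\Pi_t)$ and $(Y_t,\Pi_t)$ with fresh randomness, without changing the distortion. Fixing the best value of that randomness in each stage gives condition 2.

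Second, time sharing among finitely many schemes is a scheme. The time-sharing variable is a first message of cost zero, and the costs and distortions are averaged.

Now take a code of length $n$ with distortions at most $D_t+\epsilon$. Put $r_m'=r_m+\epsilon$ and $s_m'=s_m+\epsilon$, and suppose that the cumulative rates of the code are at most these values. For $k\in[n]$ and $S\subseteq[n]\setminus\{k\}$, let $T=[n]\setminus(S\cup\{k\})$, and define a protocol on one letter as follows.
\begin{itemize}
\item The real letter plays the role of $Z(k)$. Terminal B privately draws $Z(S)$, and terminal A privately draws $Z(T)$.
\item At the start of stage $t$, B announces $X_t(S)$ and A announces $Y_t(T)$.
\item Now A knows $\vec X_t$ and B knows $\vec Y_t$. They run stage $t$ of the code and produce its $k$-th outputs.
\end{itemize}
The transcript is equivalent to $\Pi_t=(X_t(S),Y_t(T),M_t)$. Denote the costs by $I_m^\fw(k,S)$ and $I_m^\bw(k,S)$. The distortions do not depend on $S$, and their averages over $k$ are those of the code.

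\begin{lemma}\label{lem:embed}
For every fixed $S\subseteq[n]$ and every $m$,
\[
\sum_{k\notin S}I_m^\fw(k,S)\le nr_m'.
\]
Symmetrically, for every fixed $T$, the backward costs summed over $k\notin T$ are at most $ns_m'$.
\end{lemma}

\noindent{\em Proof.} In this proof only, write $Y_{m+1}$ for $Z$. The transcript $\Pi_t$ is a function of $(M_t,Z(S),Y_t(T))$, and the letters are independent. Hence, for $t\le m$,
\[
I\big(\Pi_t;Y_{t+1}(k)\,|\,Y_t(k)\big)\le I\big(M_t;Y_{t+1}(k)\,|\,Z(S),\vec Y_t\big).
\]
The conditioning on the right does not depend on $k$, and under it the variables $Y_{t+1}(k)$, $k\notin S$, are independent. The sum of the right sides over $k\notin S$ is therefore at most $I(M_t;\vec Y_{t+1}|Z(S),\vec Y_t)$. By Lemma \ref{lem:cost},
\begin{align*}
\sum_{k\notin S}I_m^\fw(k,S)
&\le\sum_{t=1}^m\big[H(M_t|Z(S),\vec Y_t)-H(M_t|Z(S),\vec Y_{t+1})\big]\\
&\stackrel{(a)}=\sum_{t=1}^mH(M_t|M_{t-1},Z(S),\vec Y_t)\ \stackrel{(b)}\le\ nr_m'.
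\end{align*}
Step $(a)$ regroups the terms, using that $M_0$ is empty and $H(M_m|\vec Z)=0$. Step $(b)$ holds because each backward message of stage $t$ is determined by $\vec Y_t$ and the earlier messages. \hfill$\square$

\medskip
\noindent{\em Proof of (a).} Choose $k$ uniformly, and put each other index in $S$ independently with probability $p$. Denote the expectation by $\Expt_p$. Let $\mu_p(S)=p^{|S|}(1-p)^{n-|S|}$, which is a probability distribution on the subsets of $[n]$. A pair $(k,S)$ with $k\notin S$ has probability $\mu_p(S)/(n(1-p))$. Lemma \ref{lem:embed} gives
\begin{equation}\label{eq:fixedp}
\Expt_p I_m^\fw=\frac1{n(1-p)}\sum_S\mu_p(S)\sum_{k\notin S}I_m^\fw(k,S)\le\frac{r_m'}{1-p}.
\end{equation}
By symmetry, $\Expt_pI_m^\bw\le s_m'/p$. Time sharing over $(k,S)$ meets all these bounds at once. Since $\epsilon$ is arbitrary, (a) follows.

\medskip
\noindent{\em Proof of (b).} With a static encoder, only the last term survives in the backward version of (\ref{eq:cost}). Thus
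\[
I_m^\bw(k,S)=I\big(\Pi_m;Z(k)\,|\,X(k)\big)\le I\big(M_m;Z(k)\,|\,\vec X,Z(T)\big).
\]
If $p$ is uniform on $[0,1]$, then $T$ is distributed as the set of predecessors of $k$ in a uniformly random order of $[n]$. To see this, give the indices independent uniform labels in $[0,1]$, let $p$ be the label of $k$, and let $T$ consist of the indices with larger labels. For each fixed order, the chain rule sums the right sides over $k$ to $I(M_m;\vec Z|\vec X)=H(M_m|\vec X)\le ns_m'$. Therefore
\begin{equation}\label{eq:order}
\int_0^1\Expt_pI_m^\bw\,dp\le s_m'.
\end{equation}
Now draw $p$ uniformly from $[0,\theta]$, and time share over the resulting $(k,S)$. Costs are nonnegative, so by (\ref{eq:order}) the backward cost is at most $s_m'/\theta$. By (\ref{eq:fixedp}), the forward cost is at most
\[
\frac1\theta\int_0^\theta\frac{r_m'}{1-p}\,dp=\frac{r_m'}\theta\ln\frac1{1-\theta}.
\]
This proves (b). \hfill$\square$

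\section{Proof of Lemma \ref{lem:design}(ii)}\label{app:design}

\subsection{Choice of the functions}

The next lemma ensures that a letter's own correlation, which comes from $F_k$, is of no use in producing the correlation that belongs to $F_j$.

\begin{lemma}\label{lem:random}
Let $K\ge\log J$ and $\sigma=40K$. There are functions $F_1,\dots,F_J$ with the following property. Let $j\ne k$. For $i\in[\sigma]$, let $x_i,x_i',y_i,y_i'\in\{0,1\}^K$, and let $\alpha_i,\alpha_i',\beta_i,\beta_i'$ be bits. Suppose that each of the four sequences $(x_i)$, $(x_i')$, $(y_i)$, $(y_i')$ has distinct entries. Then there are $i\le l$ such that
\begin{equation}\label{eq:witness}
F_k(x_i,y_l)=\alpha_i\oplus\beta_l\qquad\text{and}\qquad F_j(x_i',y_l')\ne\alpha_i'\oplus\beta_l'.
\end{equation}
\end{lemma}

\noindent{\em Proof.} Choose all values of all the functions independently and uniformly. Fix $j$, $k$, the sequences and the bits. By distinctness, the events (\ref{eq:witness}) for $i\le l$ are independent, and each has probability $1/4$. The probability that none occurs is at most $(3/4)^{\sigma^2/2}\le2^{-8.2K\sigma}$. The number of choices is at most $J^22^{(4K+4)\sigma}\le2^{2K+8K\sigma}$. The product of these two bounds is less than one. \hfill$\square$

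\medskip
Use these functions in the source, and take any single-letter scheme whose distortions are all at most $\epsilon$. Both terminals see $\kappa$, so the costs are averages of the conditional costs given $\kappa$. From now on we condition on $\kappa=k$. Each stage then has error probability at most $J\epsilon$. Write $\xi=(a,\alpha)$ and $\zeta=(b,\beta)$.

\subsection{One side of each pair is almost disclosed}

Fix a stage $t$. Let $\Omega_t$ consist of $\Pi_t$ and all entries of $a$ and $b$ that have been released by stage $t$. It is a function of $(\Pi_t,X_t)$, and also of $(\Pi_t,Y_t)$.

By condition 1, the probability of a value of $\Pi_t$ given $Z$ is a function of $X_t$ times a function of $Y_t$. Once the released entries are fixed, $X_t$ is a function of $\xi$ and $Y_t$ is a function of $\zeta$. The event that fixes these entries is itself the intersection of an event in $\xi$ and an event in $\zeta$. Hence, for each $\omega$ of positive probability, there are nonnegative functions $\pi_A,\pi_B$ with
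\begin{equation}\label{eq:rect}
P(\xi,\zeta\,|\,\Omega_t=\omega)=\pi_A(\xi)\,\pi_B(\zeta)\,\mathbf 1\{\alpha\oplus\beta=F_k(a,b)\}.
\end{equation}
Given $\omega$, the stage-$t$ output of A is a function of $\xi$, and that of B is a function of $\zeta$.

Let $\epsilon(\omega)$ be the conditional error probability of stage $t$. Call a pair $(\xi,\zeta)$ \emph{heavy} if its probability (\ref{eq:rect}) exceeds $\epsilon(\omega)$. A heavy pair satisfies (\ref{eq:task}). The pairs that are not heavy have total conditional probability at most $2^{2K+2}\epsilon(\omega)$.

Fix $j\ne k$. Take a maximal family of heavy pairs in which each of the four quantities $a,b,a_j,b_j$ takes distinct values. We claim that it has fewer than $\sigma$ members. Otherwise, take $\sigma$ members $(\xi_i,\zeta_i)$, ordered so that $\pi_A(\xi_i)$ is nonincreasing. For $i\le l$,
\[
\pi_A(\xi_i)\pi_B(\zeta_l)\ge\pi_A(\xi_l)\pi_B(\zeta_l)>\epsilon(\omega).
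\]
So if $(\xi_i,\zeta_l)$ satisfies the equation for $F_k$ in (\ref{eq:rect}), it is heavy, and its outputs satisfy the equation for $F_j$ in (\ref{eq:task}). This contradicts Lemma \ref{lem:random}, and the claim follows.

Let $\mathcal L_A$ be the list of the values $a_j$ that A outputs on the inputs $(a,0)$ and $(a,1)$, as $a$ ranges over the family. Define $\mathcal L_B$ in the same way. Each list has at most $2\sigma$ entries, and depends only on $(t,j,\omega)$. By maximality, every heavy pair agrees with a member of the family in one of the four quantities. Hence
\begin{equation}\label{eq:lists}
\text{every heavy pair has }a_j\in\mathcal L_A\text{ or }b_j\in\mathcal L_B.
\end{equation}

\subsection{Counting the cost}

Define a random variable $\Theta$ as follows. If the actual pair $(\xi,\zeta)$ fails to be heavy at some stage, then $\Theta$ is a failure symbol. This has probability at most $\epsilon'=NJ2^{2K+2}\epsilon$. Otherwise, for every $t$ and every $j\ne k$, the variable $\Theta$ names a list for which (\ref{eq:lists}) holds, and gives the position of $a_j$ or $b_j$ in it. Then
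\[
H(\Theta)\le\log\big((4\sigma)^{N(J-1)}+1\big)\le NJ\log(160K).
\]
When there is no failure, let $S_t$ be the set of $j$ for which $\mathcal L_A$ is named at stage $t$. Then $T_t$ is the set of $j$ for which $\mathcal L_B$ is named. These sets, and hence the exposed slots, are determined by $\Theta$. On failure we regard no slot as exposed.

Let $\mathcal Q_t$ be the set of forward slots with owner $k$ and time $t$, and let $a(\mathcal Q_t)$ denote the corresponding entries of $a$. Suppose that $q\in\mathcal Q_t$ is $(k,t',S_{t'})$-exposed, so that $t'\le t$. From $(\Pi_t,Y_t,\Theta)$ one can compute the stage-$t'$ output $U$ of B, the lists of stage $t'$, and thus the stage-$t'$ outputs $a_j$ for all $j\in S_{t'}$. There is no failure, so (\ref{eq:task}) holds at stage $t'$. The number of live values in the block of $q$ that remain unknown is at most the number of its checks. Therefore $a(q)$ is determined by $(\Pi_t,Y_t,\Theta)$. It follows that
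\[
H\big(a(\mathcal Q_t)\,|\,\Pi_t,Y_t\big)\le H(\Theta)+L\,\Expt\,|\{q\in\mathcal Q_t:q\text{ is not exposed}\}|.
\]
The variables $a,b,\beta$ are independent and uniform, so $a(\mathcal Q_t)$ is uniform and independent of $Y_t$. It is a function of $Y_{t+1}$, where $Y_{N+1}$ means $Z$. Hence
\[
I(\Pi_t;Y_{t+1}|Y_t)\ge I\big(\Pi_t;a(\mathcal Q_t)\,|\,Y_t\big)\ge L\,\Expt\,|\{q\in\mathcal Q_t:q\text{ is exposed}\}|-H(\Theta).
\]
The same argument applies to the backward slots, with $X$, $b$ and $T_{t'}$ in place of $Y$, $a$ and $S_{t'}$. When there is no failure, at least $E$ slots are exposed in total. Summing over $t$ and using Lemma \ref{lem:cost},
\[
I_N^\fw+I_N^\bw\ge LE(1-\epsilon')-2N^2J\log(160K).
\]
Average over $k$, and let $\epsilon\to0$ with the source fixed. \hfill$\square$

\section{Proofs of Theorems \ref{thm:binary} and \ref{thm:wz}}\label{app:examples}

Here $o(1)$ denotes a quantity that tends to zero with the error probability $\epsilon$, uniformly over all schemes for the given source.

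\begin{lemma}\label{lem:product}
Let $x\in\mathcal A$ and $y\in\mathcal B$ be random variables that are independent, and also conditionally independent given $\Omega$. Let an error event be determined by $(x,y,\Omega)$ and have probability at most $\epsilon$. Suppose that, for each value of $\Omega$, every product subset of $\mathcal A\times\mathcal B$ that is free of errors has at most $C$ elements. Then
\[
I(\Omega;x|y)+I(\Omega;y|x)\ge H(x,y)-\log C-o(1).
\]
\end{lemma}

\noindent{\em Proof.} The left side equals $H(x,y)-H(x,y|\Omega)$. Let $\epsilon(\omega)$ be the conditional error probability given $\Omega=\omega$. The values of $x$ and of $y$ whose conditional probabilities exceed $\sqrt{\epsilon(\omega)}$ span a product set that is free of errors. On average over $\omega$, the pair $(x,y)$ lies outside this set with probability at most $(|\mathcal A|+|\mathcal B|)\sqrt\epsilon$. Conditioning on whether it does gives $H(x,y|\Omega)\le\log C+o(1)$. \hfill$\square$

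\subsection{Proof of Theorem \ref{thm:binary}}

Only the lower bounds remain. In a letter of type 2, the bit $a$ is independent of $Y_2$, and B must recover it. The number of forward bits of a code is at least $H(M_2|\vec Y_2)$, which is at least $n(1/2-o(1))$ by Fano's inequality. The same holds in the backward direction. Hence $\Rs(\vec 0)\ge1$.

For a single-letter scheme, condition on the type. For type 2, Lemma \ref{lem:cost} and Fano's inequality give a cost of at least $1-o(1)$ in each direction. For type 1, the total cost is at least $I(\Pi_1;a|b)+I(\Pi_1;b|a)$, and $a,b$ are independent given $\Pi_1$. The function $ab$ is not of the form $f(a)\oplus g(b)$ on all of $\{0,1\}^2$, so Lemma \ref{lem:product} applies with $C=2$. It gives a cost of at least $1-o(1)$. The average over the types is at least $3/2-o(1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:wz}}

Consider first the source in the table, and a scheme with distortions at most $\epsilon$. If $\ip ub$ depends only on $b$ on a product set $\mathcal A'\times\mathcal B'$, then all differences of elements of $\mathcal A'$ are orthogonal to $\mathcal B'$. Hence $|\mathcal A'||\mathcal B'|\le2^L$, and Lemma \ref{lem:product} will be applied to $(u,b)$ with $C=2^L$. Also, $H(a|u,b,\ip ab)\ge L-1$.

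Given $\kappa=1$, Lemma \ref{lem:cost} and Fano's inequality give
\begin{align*}
I_3^\fw&\ge I(\Pi_1;Y_2|Y_1)+I(\Pi_3;Z|Y_3)\ge I(\Pi_1;u|b)+L-1-o(1),\\
I_3^\bw&=I(\Pi_3;b|u,a)\ge I(\Pi_1;b|u).
\end{align*}
In this case put $\Omega=\Pi_1$. Given $\kappa=2$, put $\Omega=(\Pi_2,a)$. Then
\begin{align*}
I_3^\fw&\ge I_2^\fw\ge I(\Pi_2;a|Y_2)+I(\Pi_2;u|a,b)\ge L-1-o(1)+I(\Omega;u|b),\\
I_3^\bw&\ge I(\Pi_2;b|u,a)=I(\Omega;b|u).
\end{align*}
In both cases $u$ and $b$ are independent given $\Omega$, and the decoder's estimate of $\ip ub$ is a function of $(b,\Omega)$. Lemma \ref{lem:product} gives
\begin{equation}\label{eq:ip}
I_3^\fw+I_3^\bw\ge2L-1-o(1).
\end{equation}

It remains to remove $b$ from the distortion measure. Add to $X$ an independent table $\Gamma$ of $2^L$ independent uniform strings of $\nu$ bits, indexed by $\{0,1\}^L$. Give the decoder $\Gamma(b)$ from stage 1 on. In place of $\ip ub$, require it to output a triple $(b',\Gamma(b'),\ip u{b'})$, for any $b'$ of its choice. Correctness now depends only on $X$ and the output. The code of Section \ref{sec:wz} still works, with $b'=b$.

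Write $\tilde Y_t=(Y_t,\Gamma(b))$. Take a scheme for the new source with distortions at most $\epsilon$. We may assume that its total cost is at most $2L$. Then Lemma \ref{lem:cost} gives $I(\Pi_t;\Gamma|\tilde Y_t)\le2L$. Let $P_t$ be the probability that the decoder outputs in stage $t$ some $b'\ne b$ together with the correct string $\Gamma(b')$. If $\Pi_t$ and $\Gamma$ were independent given $\tilde Y_t$, this probability would be at most $2^{-\nu}$. Data processing for divergence gives $\nu P_t-1\le2L$.

Now regard $\Gamma$ as a first message, independent of the original letter and thus of cost zero. This turns the scheme into one for the original source, with distortions at most $\epsilon+(2L+1)/\nu$. Its backward costs are unchanged. Its forward costs do not increase, because
\[
I(W_i;Z\,|\,W^{i-1},Y_t,\Gamma)\le I(W_i;Z,\Gamma\,|\,W^{i-1},\tilde Y_t),
\]
where $Z$ is the original letter. Choose $\nu$ so large that the term $o(1)$ in (\ref{eq:ip}) is at most $1$ when the distortions are at most $2(2L+1)/\nu$. Letting $\epsilon\to0$ gives $\Rs^*(\vec 0)\ge2L-2$ for the new source. \hfill$\square$

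\end{document}
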